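# A Short Proof of the Asymptotic Optimality of Natural Gradient Descent for Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rattray and Saad showed that, in the limit of large input dimension, natural gradient descent can train a soft committee machine with $K$ hidden units so that the generalization error decays as $K\sigma^2/2\alpha$. Here $\sigma^2$ is the noise variance and $\alpha$ is the number of examples per input dimension. We obtain this law from a single scalar equation for the generalization error. No Gaussian integral is evaluated, the inverse Fisher information matrix is never computed, and no symmetry ansatz is made. The proof applies to the full nonlinear equations of motion and to every non-degenerate teacher of the student's size. It also shows that no learning rate schedule improves asymptotically on $\eta=1/\alpha$.

## I. INTRODUCTION

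In on-line learning a network is adjusted after each new example, and the example is then discarded. Amari's natural gradient descent (NGD) makes this adjustment along the error gradient multiplied by the inverse Fisher information matrix [1]. Rattray and Saad [2] studied NGD for a two-layer network using the statistical mechanics framework of Saad and Solla [3], in which the input dimension $N$ tends to infinity while the number of examples is $\mu=\alpha N$. Their main analytical result concerns a noisy, isotropic teacher with the same number $K$ of hidden units as the student. If the learning rate is annealed as $\eta=\eta_0/\alpha$ with $\eta_0>1/2$, then in the final stage of learning

$$
\epsilon_g\sim\frac{\eta_0^2}{2\eta_0-1}\,\frac{K\sigma^2}{2\alpha}. \tag{1}
$$

The best choice is $\eta_0=1$, whatever the norm of the teacher's weights. It matches the asymptotics of maximum likelihood and Bayes estimators [4].

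The derivation in [2] imposes a site-symmetric ansatz and inverts the Fisher information matrix in closed form. Following [5], it then linearizes the four resulting equations of motion, diagonalizes their Jacobian, and substitutes the solution into an expansion of $\epsilon_g$. The later study of correlated teachers by Inoue, Park and Okada [6] also uses an explicit inverse, for $K=2$.

The constant in Eq. (1) can be anticipated from Amari's efficiency argument [1], which follows the $KN\times KN$ covariance matrix of the weights, and from its developments by Bottou and Le Cun [7] and Martens [8]. Those results either hold $N$ fixed as $\mu\to\infty$ or assume a quadratic error surface. They do not by themselves give Eq. (1), where the model is nonlinear and $N\to\infty$ is taken first.

Here we follow only the generalization error. Its rate of change is the sum of two terms. One is the squared length of an orthogonal projection, which we estimate by Pythagoras' theorem. The other is, to leading order, proportional to the trace of a $K\times K$ matrix times its inverse. What remains is a scalar equation that can be solved with an integrating factor.

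The individual ingredients are known. The description of NGD as a projection in function space is used, for example, in the descent inequality of Gruhlke, Nouy and Trunschke [9]. High-dimensional equations for the error of stochastic gradient descent, and their minimization over the learning rate, appear in [10]. Local optimization of this kind was applied to committee machines in [11]. The treatment of $1/\alpha$ annealing through a scalar recursion goes back to Chung [12]. Our contribution is to combine these ideas into an exact identity that replaces the matrix calculations of [2]. We use no result of [2], and we derive the equations of motion afresh. We do not address the numerical findings of [2] on the length of the symmetric plateau.

## II. NATURAL GRADIENT DESCENT

The student's weight vectors are the columns of an $N\times K$ matrix $J$, and the teacher's are the columns of an $N\times M$ matrix $B$. An input $\xi\sim\mathcal N(0,I)$ produces activations $x=J^{\rm T}\xi$ and $y=B^{\rm T}\xi$, and outputs

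$$
\phi_J=\sum_{i=1}^K g(x_i),\qquad \phi_B=\sum_{n=1}^M g(y_n),\qquad g(u)=\operatorname{erf}(u/\sqrt2).
$$

The label is $\phi_B+\rho$, where $\rho\sim\mathcal N(0,\sigma^2)$ is independent of $\xi$. Angle brackets denote the average over one example, and $\|f\|^2=\langle f^2\rangle$. The residual and the generalization error are

$$
r=\phi_B-\phi_J,\qquad \epsilon_g=\tfrac12\|r\|^2 .
$$

For matrices we write $X\cdot Y=\operatorname{tr}X^{\rm T}Y$ and $|X|^2=X\cdot X$. Let $g'$ be the column vector with entries $g'(x_i)$, so that the gradient of $\phi_J$ with respect to $J$ is $\nabla\phi=\xi\,g'^{\rm T}$. Apart from a constant factor that cancels from the algorithm, the Fisher information matrix is the operator

$$
AX=\langle (X\cdot\nabla\phi)\,\nabla\phi\rangle . \tag{2}
$$

Each step of NGD draws a fresh example and sets

$$
J^{\mu+1}=J^\mu+\frac{\eta}{N}\,U,\qquad U=(r+\rho)\,A^{-1}\nabla\phi . \tag{3}
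$$

The learning rate $\eta$ is a continuous, non-negative function of $\alpha=\mu/N$.

We call a network *regular* if no two of its weight vectors are equal or opposite. For a regular student, both $A$ and the $K\times K$ matrix

$$
a=\langle g'g'^{\rm T}\rangle
$$

are positive definite (see Appendix A).

## III. STATISTICAL MECHANICS FRAMEWORK

The order parameters are the overlaps $Q=J^{\rm T}J$, $R=J^{\rm T}B$ and $T=B^{\rm T}B$. As $N\to\infty$ they obey

$$
\frac{{\rm d}R}{{\rm d}\alpha}=\eta\,F^{\rm T}B,\qquad
\frac{{\rm d}Q}{{\rm d}\alpha}=\eta\,(F^{\rm T}J+J^{\rm T}F)+\eta^2h, \tag{4}
$$

where $F=\langle U\rangle$ and $h=\lim_{N\to\infty}\langle U^{\rm T}U\rangle/N$ are given by

$$
F=A^{-1}\langle r\nabla\phi\rangle,\qquad
h=\sigma^2a^{-1}+a^{-1}\langle r^2g'g'^{\rm T}\rangle\,a^{-1}. \tag{5}
$$

These are Eqs. (10) and (B1) of [2] in matrix notation. We derive Eq. (5) in Appendix A and justify the limit in Appendix B 1. The right-hand sides of Eq. (4) depend only on the overlaps, and can be evaluated with any vectors having those overlaps. We therefore fix $B$ and take all weight vectors in $\mathbb R^{K+M}$. No constant in Sec. IV can then depend on $N$.

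To differentiate averages we use Price's theorem [13]. Let $z$ be a centered Gaussian vector with covariance $C$, and let $f$ be bounded, with bounded derivatives of all orders. Then $\langle f(z)\rangle$ is a smooth function of $C$, and

$$
{\rm d}\langle f\rangle=\tfrac12\operatorname{tr}\bigl(\langle\partial^2f\rangle\,{\rm d}C\bigr), \tag{6}
$$

where $\partial^2f$ is the Hessian. The statement extends to singular $C$ by continuity. For us $z=(x,y)$, so the blocks of $C$ are $Q$, $R$, $R^{\rm T}$ and $T$.

## IV. GENERIC RESULTS

### A. Dynamics of the generalization error

Let $\Pi$ be the orthogonal projection, in the norm $\|\cdot\|$, onto the space of functions $X\cdot\nabla\phi$. Let $b$ be the diagonal matrix with entries $\langle r\,g''(x_i)\rangle$. Along any solution of Eq. (4),

$$
\frac{{\rm d}\epsilon_g}{{\rm d}\alpha}
=-\eta\,\|\Pi r\|^2+\frac{\eta^2}{2}\operatorname{tr}\bigl[(a-b)h\bigr]. \tag{7}
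$$

This is the chain rule. The terms of Eq. (4) that are linear in $\eta$ describe a student moving with velocity $\eta F$, so they contribute $-\eta\langle r\,F\cdot\nabla\phi\rangle$. The relation $AF=\langle r\nabla\phi\rangle$ is the normal equation for the least-squares fit of $r$ by functions $X\cdot\nabla\phi$. Hence $F\cdot\nabla\phi=\Pi r$, which gives the first term. The second follows from Eq. (6), because the averaged Hessian of $r^2/2$ with respect to $x$ is $a-b$.

Now let $K=M$, let the teacher be regular, and put $D=J-B$. Since $|D|^2=\operatorname{tr}(Q-2R+T)$, we have $D\to0$ exactly when $(R,Q)\to(T,T)$. For small $D$ the eigenvalues of $A$ and $a$ are bounded away from zero and infinity, by continuity. Since $g''$ is bounded, Taylor's formula gives

$$
\|r+D\cdot\nabla\phi\|=O(|D|^2). \tag{8}
$$

Because $\|D\cdot\nabla\phi\|^2=D\cdot AD$, the error $\epsilon_g$ lies between two positive multiples of $|D|^2$ for small $D$.

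Both terms of Eq. (7) can now be estimated. The projection $\Pi r$ approximates $r$ at least as well as $-D\cdot\nabla\phi$ does, so

$$
\|\Pi r\|^2=\|r\|^2-\|r-\Pi r\|^2=2\epsilon_g+O(\epsilon_g^2). \tag{9}
$$

Since $g'$ and $g''$ are bounded, $h=\sigma^2a^{-1}+O(\epsilon_g)$ and $b=O(\sqrt{\epsilon_g})$. As $\operatorname{tr}(aa^{-1})=K$, we obtain

$$
\operatorname{tr}\bigl[(a-b)h\bigr]=K\sigma^2+O\bigl(\sigma^2\sqrt{\epsilon_g}+\epsilon_g\bigr). \tag{10}
$$

For $\sigma>0$ the error near the teacher therefore obeys

$$
\frac{{\rm d}\epsilon_g}{{\rm d}\alpha}=-2p\,\eta\,\epsilon_g+q\,s\,\eta^2,
\qquad s=\frac{K\sigma^2}{2}, \tag{11}
$$

where $p=1+O(\epsilon_g)$ and $q=1+O(\sqrt{\epsilon_g})$ are continuous functions of the overlaps.

### B. Asymptotic convergence with noise

We call a solution of Eq. (4) *convergent* if it tends to $(R,Q)=(T,T)$ without being eventually constant. Convergence to a permutation of the teacher's units reduces to this case by relabeling the student's units.

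**Theorem.** *Let $K=M$ and $\sigma>0$, and let the teacher be regular.*

*(i) There are a neighborhood $\Omega$ of $(T,T)$ and a number $\eta_*>0$ with the following property. If $\eta=\eta_0/\alpha$ and $0<\eta_0/\alpha_0<\eta_*$, then every solution starting in $\Omega$ at time $\alpha_0>0$ exists for all later times and is convergent.*

*(ii) If $\eta=\eta_0/\alpha$ with $\eta_0>0$, then every convergent solution satisfies*

$$
\epsilon_g\sim
\begin{cases}
\dfrac{\eta_0^2}{2\eta_0-1}\,\dfrac{K\sigma^2}{2\alpha}, & \eta_0>\tfrac12,\\[3mm]
\dfrac{K\sigma^2\ln\alpha}{8\alpha}, & \eta_0=\tfrac12,\\[3mm]
c_0\,\alpha^{-2\eta_0}, & \eta_0<\tfrac12,
\end{cases} \tag{12}
$$

*as $\alpha\to\infty$, where $c_0>0$ depends on the solution.*

*(iii) For any schedule $\eta(\alpha)$, every convergent solution satisfies*

$$
\liminf_{\alpha\to\infty}\ \alpha\,\epsilon_g\ \ge\ \frac{K\sigma^2}{2}. \tag{13}
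$$

The proof, in Appendix B 2, consists of integrating Eq. (11). Since

$$
\frac{\eta_0^2}{2\eta_0-1}=1+\frac{(\eta_0-1)^2}{2\eta_0-1},
$$

the schedule $\eta_0/\alpha$ attains the bound (13) exactly when $\eta_0=1$.

The result of [2] is the special case in which $T$ is a positive multiple of the identity and the overlaps are site-symmetric. As in [2], the theorem concerns the final approach to the teacher and does not assert convergence from arbitrary initial conditions. Our proof does not need the Jacobian eigenvalues $-1,-1,-2,-2$ found in [2], but Appendix B 3 shows that they too follow from Eq. (8).

## V. CONCLUSION

We have derived the optimal annealing schedule and the asymptotic generalization error of NGD from the identity (7). The identity explains why the answer does not depend on the teacher's overlaps. Near the teacher the residual lies almost entirely in the tangent space of the model, so the mean update reduces the error at the relative rate $2\eta$. Meanwhile the noise adds error at the rate $\eta^2\sigma^2/2$ per hidden unit, because the curvature $a$ of the error cancels the factor $a^{-1}$ in the covariance of the updates.

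The identity is also valid during the transient and for $K\ne M$. The estimates (9) and (10) are local, however. They say nothing about the symmetric phase, for which [2] reports numerically an escape time of order $K^2$.

## APPENDIX A: THE FISHER INFORMATION MATRIX

### 1. Positivity

Criteria of the following kind are due to Fukumizu [14]. For our activation function the proof is short.

If $J$ is regular, the vectors $e$ for which the numbers $(J_i^{\rm T}e)^2$ are distinct form the complement of finitely many hyperplanes. On a line $\xi=te$ in such a direction, the functions $g'(x_i)\propto\exp[-t^2(J_i^{\rm T}e)^2/2]$ are exponentials in $t^2$ with distinct rates. They are therefore linearly independent, and their Gram matrix $a$ is positive definite.

If $X\cdot AX=0$, the continuous function $X\cdot\nabla\phi=\sum_i(X_i^{\rm T}\xi)\,g'(x_i)$ vanishes identically. Restricting it to the same lines gives $X_i^{\rm T}e=0$ for a dense set of $e$, so $X=0$. Thus $A$ is positive definite.

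### 2. Moments of the update

Let $S$ be a subspace of dimension $K+M$ containing all the weight vectors. We use the subscripts $\parallel$ and $\perp$ for components in $S$ and $S^\perp$. Both $r$ and $g'$ depend only on $\xi_\parallel$, while $\xi_\perp$ is an independent standard Gaussian vector. Hence

$$
AX=\langle\xi\xi^{\rm T}Xg'g'^{\rm T}\rangle=A_\parallel X_\parallel+X_\perp a ,
$$

where $A_\parallel$ is the operator (2) for the same network with inputs in $S$. This structure also underlies the inversion method of Yang and Amari [15]. It gives

$$
U_\parallel=(r+\rho)\,A_\parallel^{-1}(\xi_\parallel g'^{\rm T}),\qquad
U_\perp=(r+\rho)\,\xi_\perp g'^{\rm T}a^{-1}. \tag{A1}
$$

With $F$ and $h$ as in Eq. (5), averaging yields

$$
\langle U\rangle=\langle U_\parallel\rangle=F,\qquad
\langle U^{\rm T}U\rangle=\langle U_\parallel^{\rm T}U_\parallel\rangle+(N-K-M)\,h . \tag{A2}
$$

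The quantities $U_\parallel$, $F$ and $h$ involve only the network in $S\cong\mathbb R^{K+M}$, which the overlaps determine up to an orthogonal transformation. The right-hand sides of Eq. (4) are therefore functions of the overlaps alone.

## APPENDIX B: EQUATIONS OF MOTION

### 1. Large input dimension

This subsection checks that Eq. (4) is well posed and describes the algorithm. The argument is of a standard type; see [16] for ordinary gradient descent. Put $Z=(J,B)$, so that $C=Z^{\rm T}Z$. For fixed $T$ the *admissible* pairs $(R,Q)$, those with $C\succeq0$, form a closed convex set.

*Smoothness.* Gaussian integration by parts gives

$$
\langle f(z)\,\xi\rangle=Z\langle\partial f\rangle,\qquad
\langle f(z)\,\xi\xi^{\rm T}\rangle=\langle f\rangle I+Z\langle\partial^2f\rangle Z^{\rm T}.
$$

Thus $\langle r\nabla\phi\rangle=ZY$ and $A(ZX)=Z\,L(X)$, where the columns of $Y$ and $L(X)$ are

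$$
Y_i=\langle\partial[r\,g'(x_i)]\rangle,\qquad
L(X)_i=\sum_j\Bigl(a_{ij}X_j+\langle\partial^2[g'(x_i)g'(x_j)]\rangle\,CX_j\Bigr).
$$

Suppose $J$ is regular and $L(X)=0$. Then $A(ZX)=0$, so $ZX=0$ and $CX=0$. Hence $L(X)=Xa$, which forces $X=0$. Therefore $L$ is invertible and $F=Z\,L^{-1}(Y)$. Equation (4) takes the form

$$
\frac{{\rm d}C}{{\rm d}\alpha}=\eta\,(\Gamma^{\rm T}C+C\Gamma)+\eta^2H,\qquad
\Gamma=\bigl(L^{-1}(Y),\,0\bigr),\quad H=\operatorname{diag}(h,0)\succeq0 .
$$

By Price's theorem, $\Gamma$ and $H$ are smooth in $C$ at regular points.

*Existence.* Extend $\Gamma$ and $H$ to nearby inadmissible pairs by composing them with the nearest-point projection onto the admissible set. The extended equation is locally Lipschitz, so it has a unique local solution. Define the invertible matrix $\Psi$ by ${\rm d}\Psi/{\rm d}\alpha=-\eta\Gamma\Psi$ and $\Psi(\alpha_0)=I$. Then

$$
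\frac{\rm d}{{\rm d}\alpha}\bigl(\Psi^{\rm T}C\Psi\bigr)=\eta^2\,\Psi^{\rm T}H\Psi\succeq0 ,
$$

so an initially admissible solution stays admissible. It can be continued as long as it remains in a compact set of regular points.

*The limit.* Take a regular solution on a bounded time interval, and suppose that the algorithm's initial overlaps tend to its initial value as $N\to\infty$. Stop the algorithm if its overlaps leave a fixed compact neighborhood of the trajectory consisting of regular points. One step gives

$$
\Delta R=\frac\eta N\,U^{\rm T}B,\qquad
\Delta Q=\frac\eta N\,(U^{\rm T}J+J^{\rm T}U)+\frac{\eta^2}{N^2}\,U^{\rm T}U .
$$

Before stopping, $A_\parallel^{-1}$ and $a^{-1}$ are uniformly bounded. By Eq. (A1), $U^{\rm T}Z$ and $U^{\rm T}U/N$ then have second moments bounded independently of $N$, so each step has conditional variance $O(N^{-2})$. By Eq. (A2), its conditional mean is $1/N$ times the right-hand side of Eq. (4), up to $O(N^{-2})$.

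Over $O(N)$ steps the fluctuations sum to a martingale whose maximum is $O(N^{-1/2})$ in $L^2$, by Doob's inequality. Gronwall's lemma now shows that the largest deviation from the solution, up to the stopping time, tends to zero in probability. In particular, the probability of stopping tends to zero.

### 2. Asymptotic dynamics

We prove the theorem, writing $\epsilon$ for $\epsilon_g$ and a prime for ${\rm d}/{\rm d}\alpha$.

*(i)* Choose $\delta,c>0$ such that, for $|D|\le\delta$, the student is regular, $p,q\in[\frac12,2]$ and $\epsilon\ge c|D|^2$. In this region Eq. (11) gives

$$
\epsilon'\le-\eta\epsilon+2s\eta^2 . \tag{B1}
$$

Set $\epsilon_*=c\delta^2$, $\eta_*=\epsilon_*/(2s)$ and $\Omega=\{|D|<\delta,\ \epsilon<\epsilon_*\}$. At a first exit from $\Omega$ we would have $\epsilon=\epsilon_*$ and $\epsilon'\ge0$. This contradicts Eq. (B1) when $0<\eta<\eta_*$. The solution therefore stays in $\Omega$ and exists for all later times.

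With $\kappa=\min(\eta_0,\frac12)$, Eq. (B1) gives $(\alpha^\kappa\epsilon)'\le2s\eta_0^2\alpha^{\kappa-2}$. The right-hand side is integrable at infinity, so

$$
\epsilon=O(\alpha^{-\kappa}). \tag{B2}
$$

Hence $D\to0$. The solution is not eventually constant, because $\epsilon'=s\eta^2>0$ at $D=0$.

*(ii)* A convergent solution lies in $\Omega$ from some time $\alpha_1$ on, so it satisfies Eq. (B2). Then $(p-1)/\alpha$ is integrable, and

$$
m(\alpha)=\exp\Bigl(2\int_{\alpha_1}^{\alpha}p\,\eta\Bigr)\sim c_1\alpha^{2\eta_0}
$$

for some $c_1>0$. By Eq. (11),

$$
(m\epsilon)'=q\,s\,\eta^2m\sim c_1s\,\eta_0^2\,\alpha^{2\eta_0-2}.
$$

For $\eta_0>\frac12$, integration gives $m\epsilon\sim c_1s\eta_0^2\,\alpha^{2\eta_0-1}/(2\eta_0-1)$. For $\eta_0=\frac12$ it gives $m\epsilon\sim\frac14c_1s\ln\alpha$. For $\eta_0<\frac12$ the product $m\epsilon$ increases to a finite positive limit. Dividing by $m$ yields Eq. (12).

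*(iii)* Along a convergent solution Eq. (11) holds at all late times, and $\epsilon>0$ at one of them. The error then stays positive, because $\epsilon'\ge-2p\eta\epsilon$. Completing the square in $\eta/\epsilon$ gives

$$
\Bigl(\frac1\epsilon\Bigr)'=2p\,\frac\eta\epsilon-qs\Bigl(\frac\eta\epsilon\Bigr)^2\le\frac{p^2}{qs}\longrightarrow\frac1s .
$$

Hence $1/\epsilon\le(1+o(1))\,\alpha/s$, which is Eq. (13). $\square$

### 3. Eigenvalues at the fixed point

Let $K=M$ and let $T$ be invertible. We use the coordinates

$$
E=R-T=D^{\rm T}B,\qquad W=Q-R-R^{\rm T}+T=D^{\rm T}D .
$$

Equations (5) and (8) give $F=-D+O(|D|^2)$. The coefficients of $\eta$ in $E'$ and $W'$ are therefore

$$
F^{\rm T}B=-E+O(\operatorname{tr}W),\qquad
F^{\rm T}D+D^{\rm T}F=-2W+O\bigl((\operatorname{tr}W)^{3/2}\bigr).
$$

A pair is admissible when $W\succeq ET^{-1}E^{\rm T}$. If $W$ is positive definite, then $(tE,tW)$ is admissible for every $E$ and all sufficiently small $t>0$. Differentiating along these rays shows that the Jacobian has the form

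$$
(E,W)\mapsto\bigl(-E+\ell(E,W),\,-2W\bigr),
$$

where $\ell$ is linear and $\ell(E,W)=O(\operatorname{tr}W)$ for positive definite $W$. Letting $W\to0$ shows that $\ell$ does not depend on $E$.

The Jacobian is thus block triangular. Its eigenvalues are $-1$, with multiplicity $K^2$, and $-2$, with multiplicity $K(K+1)/2$. For an isotropic teacher the site-symmetric overlaps, those unchanged by every simultaneous permutation of student and teacher units, form an invariant subspace. For $K\ge2$ this subspace has two $E$ coordinates and two $W$ coordinates, which gives the eigenvalues $-1,-1,-2,-2$ of [2].

## REFERENCES

[1] S. Amari, Neural Comput. **10**, 251 (1998).

[2] M. Rattray and D. Saad, Phys. Rev. E **59**, 4523 (1999), arXiv:cond-mat/9901212. A preliminary account is M. Rattray, D. Saad and S. Amari, Phys. Rev. Lett. **81**, 5461 (1998).

[3] D. Saad and S. A. Solla, Phys. Rev. E **52**, 4225 (1995).

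[4] S. Amari and N. Murata, Neural Comput. **5**, 140 (1993).

[5] T. K. Leen, B. Schottky and D. Saad, in *Advances in Neural Information Processing Systems*, Vol. 10 (MIT Press, 1998), p. 301.

[6] M. Inoue, H. Park and M. Okada, arXiv:cond-mat/0212006 (2002).

[7] L. Bottou and Y. Le Cun, "Large scale online learning," in *Advances in Neural Information Processing Systems*, Vol. 16 (MIT Press, 2004).

[8] J. Martens, J. Mach. Learn. Res. **21**(146), 1 (2020).

[9] R. Gruhlke, A. Nouy and P. Trunschke, arXiv:2402.03113 (2024).

[10] E. Collins-Woodfin, C. Paquette, E. Paquette and I. Seroussi, arXiv:2308.08977 (2023); E. Collins-Woodfin *et al.*, arXiv:2405.19585 (2024).

[11] R. Vicente and N. Caticha, J. Phys. A **30**, L599 (1997).

[12] K. L. Chung, Ann. Math. Statist. **25**, 463 (1954).

[13] R. Price, IRE Trans. Inf. Theory **4**, 69 (1958).

[14] K. Fukumizu, Neural Networks **9**, 871 (1996).

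[15] H. H. Yang and S. Amari, Neural Comput. **10**, 2137 (1998).

[16] S. Goldt, M. S. Advani, A. M. Saxe, F. Krzakala and L. Zdeborová, arXiv:1906.08632 (2019).
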